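# The Measurement Cost of Kernel Eigenvalues under Row- and Column-Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral moments of a kernel integral operator can be estimated without bias from two noisy trials, even when the noise is correlated along the rows and columns of the measurement matrix. We show that such noise nevertheless makes the eigenvalues polynomially more expensive to recover. We consider bounded measurements, a fixed number of trials (at least two), and entries chosen before any data are seen. Up to logarithmic factors, estimating all eigenvalues to additive error $\varepsilon$ takes $\varepsilon^{-2}$ entries under independent noise, $\varepsilon^{-5/2}$ under row-correlated noise, and $\varepsilon^{-8/3}$ under row- and column-correlated noise. Each fixed moment takes $O(\varepsilon^{-2})$ entries in all three cases. The lower bounds hold for the largest eigenvalue alone, with additive offsets as the only correlated noise. We attain them, up to logarithmic factors, with unbiased determinant estimates on sparse designs. A single complete matrix needs order $\varepsilon^{-4}$ entries even without noise.

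## 1 INTRODUCTION

Many experiments record a population of features on a population of inputs, such as neurons responding to stimuli or random functions evaluated at random points. The geometry of the representation is described by the spectrum of a kernel integral operator. The recordings are noisy, and the noise is often shared: a fluctuation during one stimulus presentation affects a whole row, and a change in one neuron's baseline affects a whole column. How many numbers must be recorded to learn the spectrum?

Chun, Chung and Lee (2025) estimate the spectral moments by multiplying matrix entries along cycles. They remove row- and column-correlated noise by alternating between two trials, and they convert moments into eigenvalues with the method of Kong and Valiant (2017). For a fixed moment, their alternating product keeps the parametric rate. One might therefore expect a second trial to neutralize correlated noise for the eigenvalues too.

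We show that it does not, and we determine the loss up to logarithmic factors. For bounded measurements and designs fixed in advance, the best worst-case eigenvalue error from $B$ entries is $B^{-1/2}$ under independent noise. It is $B^{-2/5}$ when the noise is correlated along rows, and $B^{-3/8}$ when it is correlated in both directions. No fixed number of further trials changes these exponents. All three improve on the limit $B^{-1/4}$ for a complete matrix.

We first describe the measurement model and earlier work. We then state the main theorem and give the two examples behind its lower bounds. Finally, we construct the matching estimator. The proofs are in the Appendix.

## 2 KERNEL OPERATOR AND MEASUREMENTS

### 2.1 Noisy trials

Row $i$ has a latent input $x_i$, and column $\alpha$ has a latent feature $w_\alpha$. In trial $t\in\{1,\dots,T\}$, the measurement is
$$\Phi^{(t)}_{i\alpha}=g(x_i,\xi^t_i;\,w_\alpha,\eta^t_\alpha;\,\gamma^t_{i\alpha})\in[-1,1].$$
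Here $\xi$ is row noise, $\eta$ is column noise and $\gamma$ is entry noise. All variables are independent, and each of the five families is identically distributed. Their laws and the measurable function $g$ are unknown. We call $(x,\xi)$ a row state and $(w,\eta)$ a column state.

Write $\psi=\mathbb E_\gamma g$ and $\phi=\mathbb E_{\xi,\eta}\psi$. Let $\Psi$ and $A$ be the integral operators with kernels $\psi$ and $\phi$. The kernel $k(x,x')=\mathbb E_w\phi(x,w)\phi(x',w)$ has integral operator $T_k=AA^*$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and we put $s_j=\sqrt{\lambda_j}$. We assume nothing about rank, smoothness or eigenvalue gaps.

We distinguish three noise regimes:

- **Independent:** $g$ depends on neither $\xi$ nor $\eta$.
- **Row:** $g$ does not depend on $\eta$.
- **Both:** $g$ is unrestricted.

### 2.2 Designs

A *design* of budget $B$ is a set of at most $B$ triples $(i,\alpha,t)$ at which $\Phi^{(t)}_{i\alpha}$ is read. It may be random, but it is independent of the data. Any number of rows and columns is available.

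Let $B_{\rm ind}(\varepsilon)$, $B_{\rm row}(\varepsilon)$ and $B_{\rm both}(\varepsilon)$ be the least budgets for which some design and estimator satisfy
$$\Pr\Big(\sup_j|\hat\lambda_j-\lambda_j|\le\varepsilon\Big)\ge\frac23$$
for every model in the regime.

### 2.3 Moments and complete matrices

On distinct rows and columns, with $i_{n+1}=i_1$, the alternating product
$$\prod_{l=1}^n\Phi^{(1)}_{i_l\alpha_l}\Phi^{(2)}_{i_{l+1}\alpha_l}$$
of Chun et al. has mean $m(n)=\operatorname{tr}T_k^n$ and lies in $[-1,1]$. Averaging independent copies estimates $m(n)$ to error $\varepsilon$ from $O(n\varepsilon^{-2})$ entries in every regime.

Now take $x$ uniform on $[0,1]$, $\phi=\mathbf 1\{x\le p\}$ and no noise. Then $\lambda_1=p$, and each row supplies one coin toss. Hence $\Omega(\varepsilon^{-2})$ rows are necessary. The transposed model requires as many columns. A complete $P\times Q$ matrix therefore needs $PQ=\Omega(\varepsilon^{-4})$, whatever estimator is applied to it.

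## 3 RELATED WORK

### 3.1 Sampled submatrices

For a symmetric $n\times n$ matrix with bounded entries, Swartworth and Woodruff (2025), improving on Bhattacharjee et al. (2024), estimate all eigenvalues to error $\varepsilon n$ from $\tilde O(\varepsilon^{-4})$ entries. Menand et al. (2026) give a dimension-free counterpart for row-norm sampling. In our notation, the bounded-entry result estimates the $s_j$ to error $\varepsilon$, and exponent four is optimal for that task with nonadaptive queries. It gives the same exponent for the $\lambda_j$, where we obtain exponent two.

With exact access to the entries of the kernel itself, $\tilde O(\varepsilon^{-3})$ nonadaptive queries suffice (Bhattacharjee et al., 2026). These works do not treat correlated trial noise.

### 3.2 Asymmetric estimates and determinants

Products across trials underlie cross-validated PCA (Stringer et al., 2019). Chen et al. (2021), Bordenave et al. (2023) and Bao et al. (2026) show that asymmetric matrices can reveal spikes better than symmetric ones. Our sparse asymmetric sampling comes from Bordenave et al. (2023), whose bounds involve rank and incoherence parameters. The use of second moments of the characteristic polynomial comes from Bordenave et al. (2022) and Coste (2023). One of our designs uses a regularized skeleton approximation, as in Chiu and Demanet (2013).

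### 3.3 Information percolation

Our lower bounds compare noisy signs with erased signs, following Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). To our knowledge, the two examples and the resulting separation of the noise regimes are new.

## 4 LIMITS OF EIGENVALUE RECOVERY

### 4.1 Three exponents

**Theorem 1.** *Consider the model and designs of Section 2 with a fixed $T\ge2$, and put $L=\log(1/\varepsilon)$. There are constants $c_T,C>0$ such that, for all sufficiently small $\varepsilon$,*
$$\begin{aligned}
c_T\,\varepsilon^{-2}&\le B_{\rm ind}(\varepsilon)\le CL^8\varepsilon^{-2},\\
c_T\,\varepsilon^{-5/2}&\le B_{\rm row}(\varepsilon)\le CL^8\varepsilon^{-5/2},\\
c_T\,\varepsilon^{-8/3}&\le B_{\rm both}(\varepsilon)\le CL^8\varepsilon^{-8/3}.
\end{aligned}$$
*The lower bounds hold even if only $\lambda_1$ is estimated. The upper bounds use at most two trials.*

The first lower bound was shown in Section 2.3. Each of the other two uses models indexed by a sign $\theta$ that moves $\lambda_1$ by more than $2\varepsilon$.

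### 4.2 A rank-two example with row and column offsets

Let $\delta=5\varepsilon^{1/3}$, and let $x$ and $w$ be uniform signs. Given these, draw independent signs $\hat a^t_i$, $\hat b^t_\alpha$ and $z^t_{i\alpha}$ with means $\delta x_i$, $\delta w_\alpha$ and $\theta\delta^2x_iw_\alpha$. Set
$$\Phi^{(t)}_{i\alpha}=\tfrac14\big(\delta+\hat a^t_i+\hat b^t_\alpha+z^t_{i\alpha}\big),\qquad \phi(x,w)=\tfrac\delta4(1+x+w+\theta\delta xw).$$
The noise is a sum of a centered row offset, a centered column offset and entry noise. Diagonalizing a $2\times2$ matrix gives
$$\lambda_1=\frac{\delta^2}{64}\,h(\theta\delta)^2,\qquad h(u)=1+u+\sqrt{4+(1-u)^2}.$$
On $[-1,1]$ we have $h\ge2$ and $h'\ge1/4$. The two values of $\lambda_1$ therefore differ by at least $\delta^3/32>2\varepsilon$.

A row offset does not average out when more of the row is read, so it hides $x_i$. Likewise, a column offset hides $w_\alpha$. Learning $\theta$ requires linking weak evidence about a row to weak evidence about a column. Appendix A shows that this takes order $\delta^{-8}$ entries.

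### 4.3 An example with row offsets only

Let
$$r=\Big\lfloor\frac1{1200\varepsilon}\Big\rfloor,\qquad\beta=\frac1{12r},\qquad\Sigma=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$
An input consists of a uniform sign $x_0$ and $r$ pairs $x_j\in\{\pm1\}^2$, all independent. Each pair has mean zero and covariance $\Sigma$. A feature is a uniform triple $w=(j,l,\varsigma)\in[r]\times[2]\times\{\pm1\}$. It reports the signed coordinate $\varsigma x_{jl}$.

The model has hidden sign pairs $u_j=(u_{j1},\theta u_{j1})$. Put
$$a_j(x)=\beta u_j^\top\Sigma^{-1}x_j,\qquad a(x)=\beta_0x_0+\sum_{j=1}^ra_j(x).$$
Since $\mathbb Ea_j^2=4\beta^2/(2+\theta)$, we can choose $\beta_0\in[0,2\beta\sqrt r]$ so that $\mathbb Ea^2=v:=4r\beta^2$ for both values of $\theta$. We have $|a_j|\le4\beta$, $|a|\le1/2$ and $\mathbb E[ax_j]=\beta u_j$.

In each trial, a row draws one sign $\hat a^t$ with mean $a(x)$. Its measurements are
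$$\Phi^{(t)}=\tfrac12(\hat a^t+\varsigma x_{jl}).$$
The nonzero eigenvalues of $4T_k$ are those of the second moment matrix of $\big(a,(x_{jl}/\sqrt{2r})_{j,l}\big)$. They consist of copies of $3/(4r)$ and $1/(4r)$, together with the nonzero eigenvalues of
$$\frac1r\begin{pmatrix}1/36&1/12\\1/12&(2+\theta)/4\end{pmatrix}.$$
Thus $4r\lambda_1=3/4$ when $\theta=-1$, and $4r\lambda_1\ge3/4+1/144$ when $\theta=1$. The gap is at least $1/(576r)>2\varepsilon$.

Informally, learning one sign $u_{jl}$ takes $r^2$ rows, and about $\sqrt r$ columns are needed before two of them belong to the same pair. Appendix A proves that no design beats the product $r^{5/2}$.

## 5 A MATCHING ESTIMATOR

### 5.1 Unbiased determinants

For $|\zeta|>1$, the moments combine into the Fredholm determinant
$$\det(I-T_k/\zeta^2)=\exp\Big(-\sum_{n\ge1}\frac{m(n)}{n\zeta^{2n}}\Big),$$
whose zeros are $\pm s_j$. The determinant of a matrix that alternates between trials is a signed sum over disjoint alternating cycles. We use it to estimate this function, or a close substitute, near the real axis.

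Each scale of the spectrum receives its own design. For a *level* $\sigma\in[\sqrt\varepsilon/8,1/2]$, put
$$\tau=\frac{\varepsilon}{16000\,C_0\sigma L},\qquad M=\Big\lceil\frac{KL}{\tau^2}\Big\rceil,\qquad N=\frac M{\sigma^2}.\tag{1}$$
The absolute constants $C_0$ and $K$ are chosen large, in that order. For small $\varepsilon$ we have $\tau=o(\sigma)$ and $\log M\le3L$.

We first replace each measurement by a random sign with that measurement as its mean. This preserves $\psi$ and the noise regime.

### 5.2 Four designs

A *reading of degree $D$* of a row against $M$ columns is a vector in $\mathbb R^M$. Each entry is read independently with probability $D/M$ and multiplied by $\sqrt M/D$. Unread entries are zero. Readings of columns are defined in the same way.

**Design I (independent noise).** The *core* is an $M\times M$ block $Z=\Phi^{(1)}/M$. Form $X$ from $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$ by keeping each entry independently with probability $p=\min(1,KLN/M^2)$ and dividing by $p$. Only the kept entries are read. Set $\hat F(\zeta)=\det(I-X/\zeta)$.

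**Design II (row noise).** The core is a set of $M$ columns. Take $\operatorname{Poisson}(N)$ rows. Let $v_i$ and $u_i$ be their readings of degree $D=\sqrt{KL}/\sigma$ in trials 1 and 2. Set $X=N^{-1}\sum_iu_iv_i^\top$ and $\hat F(\zeta)=\det(I-X/\zeta^2)$.

**Design III (both, $\sigma\le\varepsilon^{1/3}$).** The core is an $M\times M$ block, read completely in two trials as $Z_t=\Phi^{(t)}/M$. Let $H_t$ be the pseudoinverse of $Z_t$ after its singular values below $\tau$ are set to zero. Form $X_{\rm r}$ as in Design II from fresh rows read against the core columns, now with $D=\sqrt M$. Form $X_{\rm c}$ likewise from fresh columns read against the core rows, with the trials interchanged. Set
$$X=\begin{pmatrix}X_{\rm r}&0\\0&X_{\rm c}\end{pmatrix},\qquad H=\begin{pmatrix}0&H_1\\H_2^\top&0\end{pmatrix},\qquad\hat F(\zeta)=\det(I-HX/\zeta).$$

**Design IV (both, $\sigma>\varepsilon^{1/3}$).** There is no core. Take independent $\operatorname{Poisson}(N)$ numbers of rows and columns. In each of two trials, read each entry independently with probability $p=KL/M$. Divide the readings by $pN$ and fill in zeros to obtain $Y_1,Y_2$. Set $Y=\left(\begin{smallmatrix}0&Y_1\\Y_2^\top&0\end{smallmatrix}\right)$ and $\hat F(\zeta)=\det(I-Y/\zeta)$.

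The expected budgets are as follows. The last two columns omit a factor $O(L^6)$.

| Design | Entries, at most | At level $\sigma$ | At the worst level |
|---|---|---|---|
| I | $2KLN$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| II | $2ND$ | $\sigma^{-1}\varepsilon^{-2}$ | $\varepsilon^{-5/2}$ |
| III | $2M^2+4N\sqrt M$ | $\sigma^4\varepsilon^{-4}+\sigma\varepsilon^{-3}$ | $\varepsilon^{-8/3}$ |
| IV | $2KLN/\sigma^2$ | $\sigma^{-2}\varepsilon^{-2}$ | $\varepsilon^{-8/3}$ |

Designs III and IV have the same cost at $\sigma=\varepsilon^{1/3}$, the scale of the example in Section 4.2.

**Proposition 2.** *Suppose the row and column state spaces are finite. In each design, condition on all variables of the core. With probability at least $0.99$ over the core,*
$$F(\zeta):=\mathbb E\hat F(\zeta)=\prod_j(1-\mu_j^2/\zeta^2),$$
*where $\operatorname{Re}\mu_j\ge0$, the multiset $\{\pm\mu_j\}$ is closed under conjugation, and, after padding with zeros,*
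$$\sum_j|\mu_j|^2\le\varepsilon^{-2},\qquad|\operatorname{Im}\mu_j|\le C_0\tau,\qquad|\mu_j-s_j|\le C_0L\tau.\tag{2}$$
*Moreover, with an absolute constant $C$,*
$$\mathbb E\Big|\frac{\hat F(\zeta)}{F(\zeta)}-1\Big|^2\le\frac C{KL}\qquad\text{on }\ \mathcal U=\{|\zeta|\ge\sigma,\ \operatorname{Im}\zeta\ge2C_0\tau\}.\tag{3}$$

The proof is in Appendices B and C. Appendix D removes the finiteness assumption from the final guarantee.

### 5.3 Eigenvalues from determinants

For a threshold $h\in[2\sigma,4\sigma]$, put
$$y=4C_0\tau,\qquad\Delta=20Ly=\frac{\varepsilon}{200\sigma},\qquad f(\zeta)=\frac1{1+e^{(h-\zeta)/y}}.$$
Let $\Gamma$ be the segment from $h-\Delta+iy$ to $h+\Delta+iy$. We estimate the number of singular values above $h$ by the integer $\hat n(h)$ nearest to
$$\frac1\pi\operatorname{Im}\int_\Gamma f'(\zeta)\log\hat F(\zeta)\,d\zeta.\tag{4}$$
The logarithm takes its principal value at $h+i\varepsilon^{-2}$ and is continued vertically down to $\Gamma$, then along $\Gamma$. If a zero is met, we return $0$.

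We use the thresholds with $h^2\in\{\varepsilon/2,\varepsilon,3\varepsilon/2,\dots\}\cap(0,1]$ and dyadic levels $\sigma$. Each level is repeated $O(L)$ times on fresh rows and columns, and we take the median count at each threshold. The estimate $\hat\lambda_j$ is the largest $h^2$ whose median count is at least $j$, or zero if there is none.

## 6 DISCUSSION

Alternating between trials removes the bias from correlated noise, and for any fixed moment it preserves the rate. For eigenvalues, correlated noise has an unavoidable polynomial cost, which is larger when the correlation runs in both directions. The choice of entries matters even more: in every regime, a sparse design is polynomially cheaper in the worst case than a complete matrix.

Our budget counts scalar measurements, so it does not describe experiments in which a whole row costs as much as one entry. We have not optimized the constants or logarithms. The two correlated-noise lower bounds use the assumption that the design is fixed in advance. We leave open whether adaptive designs can lower their exponents, and how the cost falls when $T$ grows with $1/\varepsilon$.

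## A Proof of the lower bounds

Take $\theta$ uniform. In both examples, a successful estimator of $\lambda_1$ identifies $\theta$ with probability at least $2/3$. By Fano's inequality, data that identify $\theta$ with probability $0.6$ carry at least $0.02$ bits about it. Our information bounds hold for each realization of the design, so they cover random designs.

**Lemma 3** (Polyanskiy and Wu, 2020). *Let $\theta,\chi_1,\dots,\chi_n$ be jointly distributed signs. Given them, let $z_e$ be independent signs with means $\rho_e\chi_e$. Let $z'_e$ independently reveal $\chi_e$ with probability $\rho_e^2$ and be blank otherwise. Then $I(\theta;z)\le I(\theta;z')$.*

*Proof.* Replace the observations one at a time, and let $O$ denote all the others. Given $O$, the chain $\theta\to\chi_e\to z_e$ is Markov. This binary symmetric channel contracts mutual information by the factor $\rho_e^2$ (Ahlswede and Gács, 1976). Hence
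$$I(\theta;z_e\mid O)\le\rho_e^2I(\theta;\chi_e\mid O)=I(\theta;z'_e\mid O).\qquad\square$$

### A.1 Row and column offsets

The design defines a bipartite graph with at most $B$ edges. Give the estimator all the signs $\hat a,\hat b,z$ on this graph in all trials, and apply Lemma 3. In the erased experiment, each $x_i$ or $w_\alpha$ is revealed with probability at most $T\delta^2$. Call such vertices *marked*. Each product $\theta x_iw_\alpha$ is revealed with probability at most $T\delta^4$. Call such edges *open*. These events are independent of each other and of all the signs.

Suppose no open path joins a marked row to a marked column. Flip $\theta$. In each open component without a marked row, flip all $x_i$. In each remaining component, flip all $w_\alpha$. This map preserves the prior and every revealed value, so the revealed values are independent of $\theta$.

A path with $2n-1$ edges from a row to a column is determined by its $n$ odd-numbered edges. There are at most $B^n$ such paths. In bits,
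$$I(\theta;\text{data})\le\sum_{n\ge1}B^n(T\delta^2)^2(T\delta^4)^{2n-1}=T\sum_{n\ge1}(BT^2\delta^8)^n.$$
This reaches $0.02$ only if $B\ge cT^{-3}\delta^{-8}=c_T\varepsilon^{-8/3}$. $\square$

### A.2 Row offsets

Take the $u_{j1}$ independent and uniform. We may assume $B\le r^{5/2}$. Constants in this subsection depend on $T$.

Give the estimator all features $w_\alpha$. For each row used, let $S_i$ be the set of coordinates $(j,l)$ read in it, so that $\sum_i|S_i|\le B$. Reveal these coordinates and all the signs $\hat a^t_i$. These data determine the measurements.

**Step 1: a product approximation.** Given $\theta,u,w$, the rows are independent. Relative to the law of $x_S$ times the uniform law on $\hat a$, a row has density
$$p=\mathbb E\Big[\prod_t(1+\hat a^ta)\,\Big|\,x_S\Big]\ge2^{-T}.$$
Put $h_1=\sum_t\hat a^t$, $h_2=\sum_{t<t'}\hat a^t\hat a^{t'}$ and $\bar a_j=\mathbb E[a_j\mid x_S]$. The $\bar a_j$ are independent, centered and bounded by $4\beta$, and at most $|S|$ of them are nonzero. For large $r$,
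$$p'=(1+h_2v)\prod_j(1+h_1\bar a_j)$$
is therefore a probability density.

We compare both densities with $p_0=1+h_1\sum_j\bar a_j+h_2v$ in $L^2$ of the reference law. Hoeffding's inequality gives $\|a^3\|_2=O(r^{-3/2})$, which bounds the terms of $p$ of degree at least three in $a$. Also,
$$\mathbb E[a^2\mid x_S]-v=\sum_{j\ne j'}\bar a_j\bar a_{j'}+\sum_j\big(\mathbb E[a_j^2\mid x_S]-\mathbb Ea_j^2\big).$$
By orthogonality, each of these sums has norm $O(|S|\beta^2)$. Orthogonality also gives $\|p'-p_0\|_2=O(|S|\beta^2+v\beta\sqrt{|S|})$. Since $1\le|S|\le2r$,
$$\mathrm{KL}(p'\|p)\le2^T\|p-p'\|_2^2=O(|S|/r^3).$$
The total divergence over all rows is $O(B/r^3)=o(1)$. By Pinsker's inequality, the estimator still identifies $\theta$ with probability at least $0.6$ when the rows are drawn from $p'$.

**Step 2: simulation from noisy signs.** Under $p'$, the law of $\hat a$ does not depend on $\theta$ or $u$. Given $\hat a$, the observed parts of the pairs are independent, with densities $1+h_1\bar a_j$. If only coordinate $l$ of pair $j$ is read, then $\bar a_j=\beta u_{jl}x_{jl}$. If both are read, then $\bar a_j=\beta u_j^\top\Sigma^{-1}x_j$.

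Let $\rho=4T\beta$. For $(j,l)\in S_i$, draw independent signs $z_{ijl}$ with means $\rho u_{jl}$. Substitute $z_{ijl}/\rho$ for $u_{jl}$ in the densities above. They remain probability densities, because $|h_1|\le T$ and $|z^\top\Sigma^{-1}x_j|\le4$. They are affine in $z$, so averaging over $z$ recovers $p'$. The data can thus be simulated from the $z_{ijl}$ and the features.

**Step 3: erasure.** Apply Lemma 3 given the features. The revealed signs are independent of $\theta$ unless both $u_{j1}$ and $u_{j2}$ are revealed for some $j$. Two given measurements in distinct columns report coordinates $(j,1)$ and $(j,2)$ of a common pair with probability $1/(4r)$. Hence
$$I(\theta;\text{data})\le\frac{B^2\rho^4}{4r}=O(B^2/r^5).$$
It follows that $B\ge c_Tr^{5/2}$. $\square$

## B Determinant and sampling lemmas

In Appendices B and C, all spaces are finite-dimensional and all implied constants are absolute.

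Let $X=\sum_\omega n_\omega u_\omega v_\omega^\top$ be a finite sum with fixed real vectors and independent real coefficients $n_\omega$. For a fixed complex matrix $H$, the function $\hat F=\det(I-HX/\zeta)$ is affine in each $n_\omega$. Its mean is therefore $F=\det(I-H\,\mathbb EX/\zeta)$. If $F\ne0$, put $R=(\zeta-H\,\mathbb EX)^{-1}H$. Expansion in principal minors gives
$$\frac{\hat F}F=\sum_S(-1)^{|S|}\det\big(v_\omega^\top Ru_{\omega'}\big)_{\omega,\omega'\in S}\prod_{\omega\in S}(n_\omega-\mathbb En_\omega).\tag{5}$$
The terms of this sum are orthogonal in $L^2$. When $\mathbb EX=G_2^*G_1$, we also have
$$R=\zeta^{-1}\big(H+HG_2^*(\zeta-G_1HG_2^*)^{-1}G_1H\big).\tag{6}$$

**Lemma 4.** *Let $\mathcal V=\mathbb E|\hat F/F-1|^2$.*

*(a) If $X$ has independent entries of variance at most $\nu$, then $\mathcal V\le\sum_{n\ge1}(\nu\|R\|_F^2)^n$.*

*(b) Let $X=N^{-1}\sum_iu_iv_i^\top$, with a Poisson number of independent copies of a finitely supported pair $(u,v)$, the Poisson mean being at most $2N$. Suppose that, given some auxiliary variable, $u$ and $v$ are independent, with means of norm at most $1$ and covariances at most $I/D$, where $D\ge1$. Then*
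$$\mathcal V\le\sum_{n\ge1}(8eb/N)^n,\qquad b=\max\big(\|R\|^2,\|R\|_F^2/D^2\big).$$

*Proof.* (a) Each $n\times n$ minor of $R$ occurs at most $n!$ times in (5). By Cauchy–Binet, the squared moduli of these minors sum to the $n$th elementary symmetric function of the eigenvalues of $R^*R$. This is at most $\|R\|_F^{2n}/n!$.

(b) The counts of the possible pairs $(u,v)$ are independent Poisson variables. So (5) gives
$$\mathcal V\le\sum_{n\ge1}\frac{(2/N)^n}{n!}\,\mathbb E\big|\det(v_i^\top Ru_j)_{i,j\le n}\big|^2,\tag{7}$$
with independent pairs on the right. Condition on their auxiliary variables, and split each vector into its mean and its centered part. The determinant becomes a sum of $4^n$ orthogonal terms.

Consider a term with vectors $v_i',u_j'$, of which $n_v$ and $n_u$ respectively are centered parts. By transposition we may assume $n_v\ge n_u$. Let $Q$ be the orthonormal factor in a QR decomposition of $[Ru_1',\dots,Ru_n']$. Hadamard's inequality bounds the squared term by
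$$\prod_i\|Q^\top v_i'\|^2\prod_j\|Ru_j'\|^2.$$
For centered parts, $\mathbb E_v\|Q^\top v_i'\|^2\le n/D$ and $\mathbb E\|Ru_j'\|^2\le\|R\|_F^2/D\le bD$. For means, the two factors are at most $1$ and $b$. The expectation is thus at most $(n/D)^{n_v}b^nD^{n_u}\le(nb)^n$. Substitute in (7) and use $n^n\le e^nn!$. $\square$

The next lemma is a standard consequence of matrix concentration.

**Lemma 5.** *Let $v_1,\dots,v_M$ be independent copies of a vector $v$ with $\|v\|\le1$, where $M$ is as in (1). With probability $1-o(1)$, for every unit vector $z$,*
$$\Big|\Big(\frac1M\sum_i\langle v_i,z\rangle^2\Big)^{1/2}-\big(\mathbb E\langle v,z\rangle^2\big)^{1/2}\Big|\le\tau.$$

*Proof.* We use Lemma 1 of Oliveira (2010). If $\|u\|^2\le1/s$ and $\|\mathbb Euu^\top\|\le1$, then the empirical second moment matrix of $M$ copies deviates in norm by more than $d\le1$ with probability at most $4M^2e^{-cMsd^2}$.

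Let $S=\mathbb Evv^\top$. Apply this bound to $u=(S+s)^{-1/2}v$ and $d=\tau/(4\sqrt s)$, for each $s=2^l\tau^2\le2$ with $l\ge0$. The total failure probability is $O(LM^2e^{-c'KL})=o(1)$.

Let $q=z^\top Sz$ and let $\hat q$ be its empirical value. Take the least such $s$ with $s\ge q$. Then $|\hat q-q|\le d(q+s)\le\tau\sqrt s/2$. Either $s=\tau^2$ or $s\le2q$, and in both cases $|\sqrt{\hat q}-\sqrt q|\le\tau$. $\square$

By the min–max principle, sampling $M$ rows or columns of norm at most one moves each singular value by at most $\tau$. We also use that an $M\times M$ matrix with independent centered entries bounded by $2/M$ has norm $O(M^{-1/2})$, and hence at most $\tau$, with probability $1-o(1)$ (Vershynin, 2018, Theorem 4.4.5).

## C Proof of Proposition 2

Fix $\zeta\in\mathcal U$ and write $\mathcal A=\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$. Closure under conjugation holds because all the data matrices are real. Recall that $N\sigma^2\tau^2\ge KL$.

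### C.1 Design I

Here $H=I$, and the $\mu_j$ are the singular values of $Z$. Sampling columns, sampling rows and adding entry noise give $|\mu_j-s_j|\le3\tau$. Also $\sum_j\mu_j^2\le1$. This proves (2).

At most $4/\sigma^2$ of the $\mu_j$ exceed $\sigma/2$. For the others, $|\zeta\pm\mu_j|\ge\sigma/2$. Hence
$$\|R\|_F^2\le\frac8{\sigma^2\tau^2}+\frac{8M}{\sigma^2}\le16N.$$
The entries of $X$ have variance at most $1/(KLN)$. Lemma 4(a) gives (3).

### C.2 Design II

Given the core and $(x_i,\xi_i^1,\xi_i^2)$, the two readings of a row are independent. Their means have norm at most one, and their coordinates are independent with variance at most $1/D$. So Lemma 4(b) applies.

Because there is no column noise, $\mathbb EX=A_{\rm c}^*A_{\rm c}$, where $A_{\rm c}e_\alpha=\phi(\cdot,w_\alpha)/\sqrt M$. The $\mu_j$ are the singular values of $A_{\rm c}$. They satisfy $\sum_j\mu_j^2\le1$, and Lemma 5 gives (2).

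With $H=I/\zeta$ we have $R=(\zeta^2-\mathbb EX)^{-1}$. For real $\mu$,
$$|\zeta^2-\mu^2|\ge|\zeta|\operatorname{Im}\zeta\ge\sigma\tau,$$
and the left side is at least $3\sigma^2/4$ when $|\mu|\le\sigma/2$. Therefore
$$\|R\|\le\frac1{\sigma\tau},\qquad\|R\|_F^2\le\frac4{\sigma^4\tau^2}+\frac{2M}{\sigma^4}\le\frac{8D^2}{\sigma^2\tau^2}.$$
Thus $b/N\le8/(KL)$, which gives (3).

### C.3 Design III

**Step 1: the core approximates $\Psi$.** Fix a trial and drop its index from $Z_t$ and $H_t$. Let $U$ map $e_\alpha$ to $\psi(\cdot\,;w_\alpha,\eta^t_\alpha)/\sqrt M$, for the core columns. Let $V^*$ map $e_i$ to $\psi(x_i,\xi^t_i;\cdot)/\sqrt M$, for the core rows. We claim that with probability $1-o(1)$,
$$\|UH\|+\|HV\|=O(1),\qquad\|UHV-\Psi\|=O(\tau).\tag{8}$$

We use the following factorization. If $\|Gz\|\le\|G'z\|+\tau\|z\|$ for all $z$, then the linear map $(G'z,\tau z)\mapsto Gz$ has norm at most $\sqrt2$. Hence $G=WG'+O(\tau)$ for some $W$ with $\|W\|\le\sqrt2$.

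Lemma 5 for the core columns gives $\|\Psi^*z\|\le\|U^*z\|+\tau\|z\|$. So $\Psi=UW+O(\tau)$, where $\|W\|\le\sqrt2$ and $W$ depends only on those columns. The rows of $\Psi-UW$ have norm at most $3$, and the rows of $U$ have norm at most $1$. Apply Lemma 5 to both operators with the core rows, and then add the entry noise. This gives
$$V=ZW+O(\tau),\qquad U=W'Z+O(\tau),\qquad\|W'\|\le\sqrt2.$$
By construction, $\|H\|\le1/\tau$, $\|ZH\|\le1$, $\|HZ\|\le1$ and $\|ZHZ-Z\|\le\tau$. The first part of (8) follows. For the second,
$$UHV=W'ZHZW+O(\tau)=W'ZW+O(\tau)=UW+O(\tau)=\Psi+O(\tau).$$

**Step 2: the mean.** Restore the trial indices, and let $H$ again denote the block matrix of Design III. Obtain $\bar U_t$ and $\bar V_t$ by averaging over the noise variable in the argument that is not in the core. Averaging is a contraction, so
$$A_t:=\bar U_tH_t\bar V_t=A+O(\tau).$$
Independence across trials gives $\mathbb EX_{\rm r}=\bar U_2^*\bar U_1$ and $\mathbb EX_{\rm c}=\bar V_1\bar V_2^*$. Thus $\mathbb EX=G_2^*G_1$, with $G_1=\operatorname{diag}(\bar U_1,\bar V_2^*)$ and $G_2=\operatorname{diag}(\bar U_2,\bar V_1^*)$. Consequently
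$$F(\zeta)=\det(I-\tilde{\mathcal A}/\zeta),\qquad\tilde{\mathcal A}=G_1HG_2^*=\begin{pmatrix}0&A_1\\A_2^*&0\end{pmatrix}.$$

Choose $C_0$ large enough that $\|\tilde{\mathcal A}-\mathcal A\|\le C_0\tau$. The eigenvalues $\pm\mu_j$ of $\tilde{\mathcal A}$ then satisfy $|\operatorname{Im}\mu_j|\le C_0\tau$ and $|\mu_j|\le2$. At most $M$ of the $\mu_j$ are nonzero, and $4M\le\varepsilon^{-2}$ because $\sigma\le\varepsilon^{1/3}$.

For the last part of (2) we use a theorem of Kahan (1975). If $P$ is a Hermitian $n\times n$ matrix and $P'$ is arbitrary, then their eigenvalues, ordered by real part, differ by $O(\log(2n)\|P-P'\|)$. Delete the singular values of $A$ below $\tau$, leaving at most $\tau^{-2}$. The resulting $\mathcal A$ and the operator $\tilde{\mathcal A}$ are both supported on a common subspace of dimension $O(M)$. The theorem gives $|\mu_j-s_j|=O(L\tau)$, which completes (2) for large $C_0$.

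**Step 3: the variance.** We have $\|(\zeta-\tilde{\mathcal A})^{-1}\|\le1/\tau$, and (8) gives $\|G_1H\|+\|HG_2^*\|=O(1)$. By (6), $\|R\|=O(1/(\sigma\tau))$. Also $\|R\|_F^2\le2M\|R\|^2=2D^2\|R\|^2$. The fresh rows and columns together form a Poisson sample of mean $2N$, and their readings satisfy the hypotheses of Lemma 4(b) as in C.2. This gives (3).

### C.4 Design IV

**Step 1: the mean.** Call the rows and columns *vertices*, and give each vertex $a$ an entry state $\iota_a$ and an exit state $o_a$. A row exits in its trial 1 state and is entered in its trial 2 state. A column is entered in its trial 1 state and exits in its trial 2 state.

Let $H=\left(\begin{smallmatrix}0&\psi\\\psi^\top&0\end{smallmatrix}\right)$, viewed as a plain matrix indexed by states. Given the vertices, the entries $Y_{ab}$ are independent, with means $\bar Y_{ab}=H(o_a,\iota_b)/N$ and variances at most $1/(pN^2)$. The conditional mean of $\hat F$ is therefore
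$$\det(I-\bar Y/\zeta)=\det(I-HX/\zeta),\qquad X=\frac1N\sum_ae_{\iota_a}e_{o_a}^\top.$$
Let $J$ map a function of the state to its average over the noise variable, regarded as an element of $L^2(x)\oplus L^2(w)$. Independence across trials gives $\mathbb EX=J^*J$, and $JHJ^*=\mathcal A$. Hence $F(\zeta)=\det(I-\mathcal A/\zeta)$, and (2) holds with $\mu_j=s_j$.

The columns of $JH$ have norm at most one. By (6), every entry of $R$ has modulus at most $\Lambda:=2/(\sigma\tau)$.

**Step 2: expansion in paths and cycles.** Given the vertices, expand $\hat F$ in the centered entries of $Y/\zeta$. The monomials are orthogonal. Each corresponds to a collection of vertex-disjoint directed cycles and paths, and each arc contributes a variance factor of at most
$$\frac1{pN^2\sigma^2}=\frac q{2N},\qquad q:=\frac2{KL}.$$
Up to sign, the coefficient of a monomial is the minor of $I-\bar Y/\zeta$ obtained by deleting the rows of the tails and the columns of the heads of its arcs. Suppose there are $m$ paths, the $l$th running from $a_l$ to $b_l$. Up to sign, this minor is the coefficient of $z_1\cdots z_m$ in
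$$\det\Big(I-\frac H\zeta\Big(X'+\frac1N\sum_{l=1}^mz_l\,e_{\iota_{a_l}}e_{o_{b_l}}^\top\Big)\Big),$$
where $X'$ is formed from the untouched vertices.

We use the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). The expected sum over ordered $d$-tuples of distinct vertices equals $(2N)^d$ times an expectation in which the tuple is drawn independently and the remaining vertices form the original Poisson process. We may thus treat $X'$ as a copy of $X$, independent of the touched vertices.

Expand as in (5). Hadamard's inequality bounds a squared $d\times d$ determinant of entries of $R$ by $(d\Lambda^2)^d$. The second moment of the coefficient is therefore at most
$$\frac{|F|^2}{N^{2m}}\sum_{n\ge0}\frac{(2/N)^n}{n!}\big((n+m)\Lambda^2\big)^{n+m}\le\frac{|F|^2\,m!}{1-\kappa}\Big(\frac\kappa{2N}\Big)^m,\qquad\kappa:=\frac{4e\Lambda^2}N\le\frac{16e}{KL}.$$
Here we used $(n+m)^{n+m}\le(2e)^{n+m}n!\,m!$.

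**Step 3: summation.** A cycle with $l$ arcs has $l$ vertices and $l$ rotations, so its weight is $q^l/l$. A path with $l$ arcs has $l+1$ vertices, so its weight is $2Nq^l$. Summing over unordered collections gives
$$\frac{\mathbb E|\hat F|^2}{|F|^2}\le\exp\Big(\sum_{l\ge1}\frac{q^l}l\Big)\,\frac1{1-\kappa}\sum_{m\ge0}\Big(\frac{\kappa q}{1-q}\Big)^m=1+O\Big(\frac1{KL}\Big).$$
Since $\mathbb E\hat F=F$, this is (3). $\square$

## D Proof of the upper bounds

Assume first that the state spaces are finite. Fix a threshold $h$ and a core for which Proposition 2 holds. Since $\varepsilon\le64\sigma^2$, we have $\Delta\le\sigma/2$.

On the strip $|\operatorname{Im}\zeta|\le y$, the exponential in $f$ has positive real part. With $u=(\operatorname{Re}\zeta-h)/y$, this gives
$$0\le\operatorname{Re}f\le1,\quad|f|\le e^{u},\quad|1-f|\le e^{-u},\quad|f'|\le\frac{e^{-|u|}}y,\quad|f''|\le\frac{2e^{-|u|}}{y^2}.\tag{9}$$

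**Step 1: replacing $\hat F$ by $F$.** Cover $\Gamma$ and the vertical segment by $O(L)$ discs, each centered at a point $\zeta$ of these segments and of radius $\operatorname{Im}\zeta/4$. The doubled discs lie in $\mathcal U$, where $\hat F/F$ is analytic. The mean value inequality and (3) give
$$\mathbb E\sup|\hat F/F-1|^2=O(1/K),$$
with the supremum over both segments. For large $K$, we have $|\hat F/F-1|\le0.01$ on both segments with probability at least $0.99$.

On $\operatorname{Im}\zeta>C_0\tau$, define
$$\log F=\sum_j\big[\operatorname{Log}(\zeta-\mu_j)+\operatorname{Log}(\zeta+\mu_j)-2\operatorname{Log}\zeta\big].$$
By (2), this is $O(\varepsilon^2)$ at $h+i\varepsilon^{-2}$. The chosen branch of $\log\hat F$ is therefore within $0.02$ of $\log F$ on $\Gamma$. Since $\int|f'|\le2$, replacing $\hat F$ by $F$ changes (4) by less than $0.02$.

On the line $\operatorname{Im}\zeta=y$, the $j$th bracket is $O(|\mu_j|^2/y^2)$. If $|\mu_j|\le|\zeta|/2$, this follows from its power series. Otherwise $|\zeta|$ and $|\zeta\pm\mu_j|$ all lie in $[3y/4,3|\mu_j|]$, which gives the same bound. Hence $|\log F|\le\varepsilon^{-5}$ on the line. By (9), extending $\Gamma$ to the whole line changes the integral by $O(\varepsilon^{15})$.

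**Step 2: evaluating the integral.** For $|\operatorname{Im}\mu|<y$, put
$$\mathcal I(\mu)=\int_{\mathbb R+iy}f'(\zeta)\operatorname{Log}(\zeta-\mu)\,d\zeta.$$
For real $\mu$, lowering the contour to the real axis gives $\operatorname{Im}\mathcal I(\mu)=\pi f(\mu)$. Analytic continuation yields $\mathcal I(\mu)-\overline{\mathcal I(\bar\mu)}=2\pi if(\mu)$ on the strip. Since $\{\pm\mu_j\}$ is closed under conjugation,
$$\frac1\pi\operatorname{Im}\int_{\mathbb R+iy}f'\log F\,d\zeta=\sum_j\operatorname{Re}\big[f(\mu_j)+f(-\mu_j)-2f(0)\big].$$

If $\operatorname{Re}\mu_j\le h-\Delta$, the bound on $f''$ makes the $j$th term at most $2|\mu_j|^2\varepsilon^{20}/y^2$ in modulus. These terms sum to $o(1)$. By (2), there are $O(\varepsilon^{-3})$ other terms. Each is within $O(\varepsilon^{20})$ of $[0,1]$, and within $O(\varepsilon^{20})$ of $1$ if $\operatorname{Re}\mu_j\ge h+\Delta$.

Since $|\mu_j-s_j|\le\Delta$, rounding gives
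$$\#\{j:s_j\ge h+2\Delta\}\le\hat n(h)\le\#\{j:s_j>h-2\Delta\}.$$
Also $4h\Delta+4\Delta^2\le18\sigma\Delta<\varepsilon/2$. So with probability at least $0.98$,
$$\#\{j:\lambda_j\ge h^2+\varepsilon/2\}\le\hat n(h)\le\#\{j:\lambda_j>h^2-\varepsilon/2\}.\tag{10}$$

**Step 3: all eigenvalues.** There are at most $2/\varepsilon$ thresholds. With $O(L)$ repetitions per level, the medians satisfy (10) at all of them with probability at least $0.99$. The right inequality gives $\hat\lambda_j\le\lambda_j+\varepsilon/2$. If $\lambda_j\ge\varepsilon$, some threshold has $h^2\in[\lambda_j-\varepsilon,\lambda_j-\varepsilon/2]$, and the left inequality gives $\hat\lambda_j\ge\lambda_j-\varepsilon$. If $\lambda_j<\varepsilon$, that bound is automatic.

There are $O(L)$ levels. By the table in Section 5.2, the expected budget is $O(L^8)$ times $\varepsilon^{-2}$, $\varepsilon^{-5/2}$ or $\varepsilon^{-8/3}$, according to the regime. Discard the design if its size exceeds $100$ times this bound. By Markov's inequality, we obtain a deterministic budget $B$ and success probability at least $0.98$.

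**Step 4: general state spaces.** Approximate $\psi$ in $L^2$ by its conditional expectation $\psi'$ on a product of finite partitions of the spaces of $x,\xi,w,\eta$. This preserves the noise regime. It changes the law of the observed signs by at most $B\|\psi-\psi'\|_2$ in total variation, and each $\lambda_j$ by at most $2\|\psi-\psi'\|_2$. Neither the design nor the estimator depends on the partitions. Taking $\psi'$ close enough to $\psi$ gives error at most $2\varepsilon$ with probability at least $2/3$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof of Theorem 1. $\square$
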